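\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Si}{\operatorname{Si}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stationary patterns in compartmental neural fields with local inhibition:\\
sharp conditions on synaptic targets and excitatory profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Standard models of patterned cortical activity rely on inhibition that reaches farther than excitation.
In the cortex, however, the longest projections are excitatory, and inhibitory cell types differ in the compartment they target.
Here, we determine when compartmental targeting can stabilize stationary patterns.
We study a spatial version of the Teasley--Ocker mean-field equations for bursting pyramidal cells, with purely local inhibition, symmetric output weights, and a positive, positive-definite, Lipschitz excitatory profile.
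These equations have no Turing instability.
We prove that every nonuniform equilibrium is linearly unstable if excitation and inhibition target the same compartment.
If they target different compartments, then on a two-dimensional sheet every profile with a decreasing Fourier transform supports stable stripes for an open set of parameters.
On rings, with dendritic excitation and somatic inhibition, we classify the profiles under a mild regularity condition: stable patterns are possible exactly when the profile is not the law of a L\'evy process stopped at an exponential time.
Finally, for a Gaussian profile and an explicit range of weights, suitable drives give any number of coexisting stable bursting states of different widths on a large enough domain.
\end{abstract}

\maketitle

\section{Introduction}

Much of the collective activity of the cortex is organized in space.
Localized bumps of firing can hold a position in working memory, and periodic patterns have been used to explain feature maps and visual hallucinations.
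Neural field theory usually accounts for both through lateral inhibition, in which activity excites its near neighbors and suppresses more distant ones~\cite{amari,pinto,bressloff}.

Cortical anatomy suggests a different arrangement.
The longest horizontal projections are made by excitatory cells~\cite{gilbert}, while the main inhibitory cell types are distinguished by where on a pyramidal cell they act.
Parvalbumin-positive (PV) cells inhibit the soma, and somatostatin-positive (SOM) cells inhibit the apical dendrite~\cite{rudy}.
The soma sets the rate of spiking events.
The dendrite sets the probability that an event triggers a calcium spike and becomes a burst~\cite{larkum,naud}.

Teasley and Ocker derived mean-field equations for networks of such cells and mapped their uniform equilibria under SOM and PV inhibition~\cite{teasley}.
They presented this as a first step toward networks with local inhibition and long-range excitation, and left open how the profiles and targets of projections govern pattern formation.
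Which targets, and which excitatory profiles, allow such a network to hold a stable pattern?

Several mechanisms are known that do without the classical connectivity.
Short-range inhibition driven by excitatory cells can produce an effective Mexican hat~\cite{kang}.
Bumps have been constructed without recurrent excitation~\cite{rubin}, and studied in fields with several interneuron subtypes~\cite{ahmed}.
Outside neuroscience, fronts with oscillating tails can lock together~\cite{coullet}.
Gelens and colleagues used spatial eigenvalues and numerics to show that nonlocal coupling can create such tails~\cite{gelens}.
Local averaging followed by a non-monotone rule also produces stationary structures in continuum cellular automata~\cite{pivato}.
In the other direction, stable patterns are impossible for a scalar diffusion equation on a convex domain~\cite{casten,matano}, and for order-preserving systems with a continuous symmetry~\cite{ogiwara}.
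These results give mechanisms or obstructions.
We know of no earlier condition on a coupling profile that is both necessary and sufficient.

Here, we give such conditions for stationary patterns when inhibition is purely local, output weights are symmetric, and the excitatory profile is positive definite.
On a sheet with a low-pass profile, stable patterns occur for some parameters if and only if excitation and inhibition target different compartments (Theorems~\ref{thm:same} and~\ref{thm:sheet}).
On rings, the PV network with a low-pass or regular profile can hold a stable pattern if and only if the profile is not the resolvent of a L\'evy process (Theorem~\ref{thm:ring}).
For these equations, this is a converse to the obstruction of Casten, Holland and Matano.
It places exponential and Gaussian profiles on opposite sides.
Last, we solve for bumps exactly in the limit of a steep dendritic response.
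With a Gaussian profile, and at weights used in Ref.~\cite{teasley}, this yields arbitrarily many coexisting stable states for suitable drives and domain sizes (Theorem~\ref{thm:gauss}).

\section{Approach and model}

We place a copy of the excitatory-inhibitory circuit of Ref.~\cite{teasley} at each point $r$ of $\Omega=(\mathbb{R}/L\mathbb{Z})^d$.
This is a ring if $d=1$ and a sheet if $d=2$.
Pyramidal cells have somatic and dendritic voltages $v^S$ and $v^D$, and interneurons have voltage $v_I$.
The event rate is $f(v^S)$ and the burst probability is $g(v^D)$, where $f(v)=\max(v,0)$ and $g(v)=\min(f(v),1)$.
A burst adds $\beta$ times the effect of a single spike, so the pyramidal output is
\begin{equation}
R=f(v^S)\,[1+\beta g(v^D)].
\end{equation}

Excitation spreads with a profile $K$ and targets compartment $c_E\in\{S,D\}$.
Inhibition is local and targets compartment $c_I$.
For $c\in\{S,D\}$,
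\begin{equation}\label{eq:model}
\begin{aligned}
(\partial_t+1)v^c&=E^c+\delta_{cc_E}J_EK*R-\delta_{cc_I}J_If(v_I),\\
(\partial_t+1)v_I&=E_I+J_EK*R-J_If(v_I),
\end{aligned}
\end{equation}
where $*$ is spatial convolution.
The parameters are the weights $J_E,J_I,\beta>0$ and the uniform drives $E^S,E^D,E_I\in\mathbb{R}$.
As in Ref.~\cite{teasley}, the output weights are symmetric: each population has the same weight onto both cell types.
The wiring $(c_E,c_I)=(D,D)$ is the SOM network and $(D,S)$ is the PV network.
We write
\begin{equation}
\tau=\frac1{1+J_I},\quad \kappa=\tau J_I,\quad b=\kappa J_E,\quad B=b(1+\beta).
\end{equation}

Throughout, a \emph{profile} is a strictly positive, radial, Lipschitz probability density on $\mathbb{R}^d$ with
\begin{equation}
K+|\nabla K|\le C(1+|r|)^{-d-1},\qquad \hat K>0,
\end{equation}
where $\hat K(k)=\int K(r)e^{-ik\cdot r}dr$.
Since $K$ is continuous and $\hat K$ is positive, $\hat K$ is integrable.
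On $\Omega$, all kernels are periodized.
A profile is \emph{low-pass} if $\hat K$ decreases strictly with $|k|$.
Gaussian, exponential and power-law profiles $(1+|r|)^{-p}$ with $p\ge d+1$ are low-pass, because they are mixtures of Gaussians.

A \emph{pattern} is a continuous nonuniform equilibrium of Eq.~\ref{eq:model}.
It is \emph{stable} if the linearization on $L^2(\Omega)^3$ has no eigenvalue with positive real part, and unstable otherwise.
At a corner of $f$ or $g$ we use the mean of the two slopes; our instability results hold for any choice between them.
A pattern is \emph{robust} if it lies in a compact set of stable patterns that is Lyapunov stable, in the supremum norm, under the nonlinear dynamics.
We use sets because every pattern can be translated.
Our negative results exclude stable patterns, and our positive results construct robust ones.

\section{Equilibria and their stability}

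At equilibrium, the excitatory input $x=J_EK*R$ fixes the inhibitory input $y=J_If(v_I)=\kappa f(E_I+x)$, and hence all three voltages.
Equilibria are therefore solutions of
\begin{equation}\label{eq:scalar}
x=K*\Phi(x),
\end{equation}
with $\Phi=J_ER$ given in Table~\ref{tab:wiring}.
Every solution has $x\ge0$.
When $E_I>0$ we may thus define $\Phi$ using $y=\kappa(E_I+x)$ for all real $x$, and we do so.

\begin{table}[b]
\begin{tabular}{|c|c|c|}\hline
$(c_E,c_I)$ & $\Phi/J_E$ & Patterns\\ \hline
$(S,S)$ & $f(E^S+x-y)[1+\beta g(E^D)]$ & no\\ \hline
$(D,D)$ & $f(E^S)[1+\beta g(E^D+x-y)]$ & no\\ \hline
$(D,S)$ & $f(E^S-y)[1+\beta g(E^D+x)]$ & yes\\ \hline
$(S,D)$ & $f(E^S+x)[1+\beta g(E^D-y)]$ & yes\\ \hline
\end{tabular}
\caption{\label{tab:wiring}The four wirings. The last column states whether a sheet with a low-pass profile has a stable pattern for some parameters (Theorems~\ref{thm:same} and~\ref{thm:sheet}).}
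\end{table}

Let $R_E=\partial R/\partial v^{c_E}$, $R_I=\partial R/\partial v^{c_I}$ and $j=J_If'(v_I)$.
All three are nonnegative.
Consider a perturbation proportional to $e^{\lambda t}$ with $\re\lambda\ge0$, and put $\xi=J_EK*\delta R/(1+\lambda)$.
The inhibitory input then changes by $j\xi/(1+\lambda+j)$.
So $\lambda$ is an eigenvalue exactly when there is a nonzero $\xi$ with
\begin{equation}\label{eq:eig}
\begin{gathered}
(1+\lambda)\xi=K*(\chi_\lambda\xi),\\
\chi_\lambda=J_E\Big(R_E-\frac{jR_I}{1+\lambda+j}\Big).
\end{gathered}
\end{equation}

At a uniform equilibrium, Eq.~\ref{eq:eig} gives a monic quadratic in $\lambda$ for each wave number.
Its coefficients are affine in $\hat K(k)\in(0,1]$ and positive at $\hat K=0$.
If they are nonnegative at $\hat K=1$, they are nonnegative throughout.
A state that is stable to uniform perturbations is thus stable to all perturbations.
The model has no Turing instability, and patterns must be sought at finite amplitude.

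We will use the Hilbert space $\Hs$ of functions on $\Omega$ with norm $\|u\|_\Hs^2=\langle u,K^{-1}u\rangle$.
It satisfies
\begin{equation}\label{eq:rkhs}
\begin{gathered}
u(r)=\langle u,K(\cdot-r)\rangle_\Hs,\\
\|u\|_2\le\|u\|_\Hs,\qquad \|u\|_\infty^2\le K_0\|u\|_\Hs^2,
\end{gathered}
\end{equation}
where $K_0$ is the value of the periodized profile at the origin.
The Fourier coefficients of $K$ are summable, so $\Hs$ embeds compactly in $C(\Omega)$.

\subsection{A criterion for instability}

For any $t\ge0$, define the effective profile $w_t$ on $\mathbb{R}^d$ by
\begin{equation}
\hat w_t=\hat K/(1+t\hat K).
\end{equation}
It describes the spread of excitation under negative feedback of strength $t$.
By Wiener's lemma $w_t$ is integrable.
The identity $w_t=K-tK*w_t$ then shows that it is bounded and Lipschitz, also after periodization.
The next lemma adapts the classical argument that a sign-changing translation mode cannot be the leading eigenfunction~\cite{casten,matano,ogiwara}.

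\begin{lemma}\label{lem:unstable}
Suppose a pattern has $\chi_0\ge-t$, where $t\ge0$ and $w_t>0$ everywhere.
Then it has a real positive eigenvalue.
\end{lemma}

\begin{proof}
The input $x$ is Lipschitz and nonconstant.
Let $\phi\not\equiv0$ be one of its partial derivatives.
Differentiating the equilibrium equations gives $\phi=K*(\chi_0\phi)$.
The slopes chosen at corners do not matter, since a Lipschitz function has zero derivative almost everywhere on each level set.
With $M=\chi_0+t\ge0$, this reads $\phi=w_t*(M\phi)$.
Since $\phi$ has zero mean, so does $M\phi$, which therefore takes both signs.

The compact self-adjoint operator $T=M^{1/2}w_tM^{1/2}$ fixes $\psi=M^{1/2}\phi$.
Strict positivity of $w_t$ gives
$\langle|\psi|,T|\psi|\rangle>\langle\psi,T\psi\rangle=\|\psi\|_2^2$.
So $T$ has a unit eigenfunction $\psi_1$ with eigenvalue $\mu>1$.
For $\xi=w_t*(M^{1/2}\psi_1)$,
\[
\|\xi\|_\Hs^2+t\|\xi\|_2^2=\mu<\mu^2=\int M\xi^2,
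\]
that is, $\|\xi\|_\Hs^2<\int\chi_0\xi^2$.

For real $\lambda\ge0$, the operator $K^{1/2}\chi_\lambda K^{1/2}/(1+\lambda)$ is compact, self-adjoint and norm-continuous in $\lambda$.
The top of its spectrum exceeds one at $\lambda=0$ and tends to zero as $\lambda\to\infty$.
It equals one at some $\lambda>0$, where Eq.~\ref{eq:eig} has a nonzero solution.
\end{proof}

\subsection{A criterion for stability}

Solutions of Eq.~\ref{eq:scalar} are the critical points of
\begin{equation}
\En(x)=\tfrac12\|x\|_\Hs^2-\int_\Omega P(x),\qquad P'=\Phi.
\end{equation}
We set $\En=\infty$ outside $\Hs$.
Within a closed bounded subset of $C(\Omega)$, the sublevel sets of $\En$ are compact, so a finite infimum is attained.

A \emph{well} is a bounded open set $U\subset C(\Omega)$ such that $\bar U$ contains no constant function and
$\inf_U\En<\inf_{\partial U}\En$.
A well remains a well when $P$ changes slightly, uniformly on bounded sets.
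In particular, it survives small changes of all six parameters.

The dynamics are not a gradient flow, and slow inhibition can destabilize a bump~\cite{pinto}.
The following condition prevents this.

\begin{lemma}\label{lem:well}
Let $c_E\ne c_I$ and $E_I>0$, and let $U$ be a well.
Put $G=B$ for the PV network, and $G=b\beta(|E^S|+\sup_U\|x\|_\infty)$ for the wiring $(S,D)$.
If $G<1+J_I$, the minimizers of $\En$ in $U$ are robust patterns.
\end{lemma}

The proof is in Appendix~\ref{app:stability}.
The hypotheses are open conditions on the parameters.
They also pass from the ring to the sheet.

\begin{lemma}\label{lem:stripe}
Let $K$ be a low-pass profile on $\mathbb{R}^2$.
Its marginal $K_1(r_1)=\int K\,dr_2$ is a continuously differentiable low-pass profile on $\mathbb{R}$.
If $U$ is a well for $K_1$, then
$U_2=\{x: x(\cdot,r_2)\in U\text{ for all }r_2\}$
is a well for $K$.
Its minimizers are stripes: minimizers in $U$, extended to be constant in $r_2$.
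\end{lemma}

\begin{proof}
Positivity and the decay bounds pass to the marginal, and $\hat K_1(k)=\hat K(k,0)$.
Integrability of $\hat K$ on $\mathbb{R}^2$ gives $\int|k|\hat K_1<\infty$, so $K_1\in C^1$.
The set $U_2$ is open and bounded, and $\bar U_2$ contains no constant.
Since $\hat K(k_1,k_2)<\hat K_1(k_1)$ for $k_2\ne0$, every $x\in\bar U_2$ satisfies
\[
\En(x)\ge\int\En_1\big(x(\cdot,r_2)\big)\,dr_2\ge L\min_{\bar U}\En_1,
\]
where $\En_1$ is the ring energy.
Equality throughout holds exactly for the stated stripes.
These lie in $U_2$, so by compactness the infimum over $\partial U_2$ is strictly larger.
\end{proof}

\section{Impact of the synaptic target}

\subsection{Dendrite-targeting inhibition}

We begin with the SOM network.
The same argument covers the wiring $(S,S)$, which is a network of point neurons.

\begin{theorem}\label{thm:same}
If $c_E=c_I$, every pattern is unstable, for all profiles, parameters and $L$, on both the ring and the sheet.
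When $E_I>0$, this remains true if the weights onto interneurons are replaced by arbitrary $J_E',J_I'>0$.
\end{theorem}

\begin{proof}
Here $R_E=R_I$, so $\chi_0=J_ER_E/(1+j)\ge0$.
Lemma~\ref{lem:unstable} applies with $w_0=K$.

In the second case $v_I>0$ at equilibrium, and Eq.~\ref{eq:eig} holds with
$\chi_\lambda=R_E[J_E-J_IJ_E'/(1+\lambda+J_I')]$.
Thus $\chi_0$ has a single sign.
If $\chi_0\ge0$, the proof of Lemma~\ref{lem:unstable} applies unchanged.
If $\chi_0\le0$, each derivative $\phi$ of $x$ has $\|\phi\|_\Hs^2=\int\chi_0\phi^2\le0$, so there is no pattern.
\end{proof}

The SOM network can be bistable between silent and active dendrites~\cite{teasley}.
Theorem~\ref{thm:same} shows that these two states cannot form a stable stationary arrangement in space.

\subsection{Soma-targeting inhibition}

We next move inhibition to the soma.
The function $\Phi$ is then the product of a rising and a falling factor, as it also is for the reversed wiring $(S,D)$.

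\begin{theorem}\label{thm:sheet}
Let $c_E\ne c_I$.
Let $K$ be a low-pass profile on $\mathbb{R}^2$ or a continuously differentiable profile on $\mathbb{R}$.
For every $L$, there is a nonempty open set of parameters with a robust pattern.
On the sheet, the pattern is a stripe pattern.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stripe} it suffices to meet the hypotheses of Lemma~\ref{lem:well} on the ring.
Let $\mathcal{O}$ be the set of translates of $K/K_0$, and let $2\rho>0$ be its uniform distance from the constants.
Set
\[
U=\{x:\ \max x>1,\ \operatorname{dist}(x,\mathcal{O})<\rho\}.
\]
We first use the nonlinearity
$\Phi_0(x)=c\,f(x-1)f(1+\delta-x)$.
For each $\delta>0$ we choose $c$ so that $\int\Phi_0=p\equiv\rho^2/(2K_0L)$.
Then $P$ rises from $0$ for $x\le1$ to $p$ for $x\ge1+\delta$.

Suppose $x(r_0)\ge1$, and let $h=K(\cdot-r_0)/K_0$.
By Eq.~\ref{eq:rkhs}, $\langle x-h,h\rangle_\Hs\ge0$, and so
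\[
\|x\|_\Hs^2\ge(1+\|x-h\|_\infty^2)/K_0 .
\]
A point of $\partial U$ has $\max x\ge1$.
Either $\max x=1$, so that $P(x)=0$, or $\operatorname{dist}(x,\mathcal{O})=\rho$.
In both cases $\En(x)\ge1/(2K_0)$.

For small $\delta$, the function $(1+2\delta)K/K_0$ lies in $U$.
Its energy is at most
\[
\frac{(1+2\delta)^2}{2K_0}-p\,\big|\{K\ge(1-\delta/2)K_0\}\big| .
\]
Since $K'(0)=0$, the last measure divided by $\delta$ tends to infinity as $\delta\to0$.
Fix a small $\delta<1/2$ for which this energy is below $1/(2K_0)$.
Then $U$ is a well for $\Phi_0$.

Now take $E_I=1$, $J_I\ge1$ and $J_E=c/(\kappa\beta)$, with drives $E^{c_E}=-1$ and $E^{c_I}=\kappa(2+\delta)$.
By Table~\ref{tab:wiring}, $\Phi=\Phi_0+O(1/\beta)$ on bounded sets, uniformly in $J_I$.
So $U$ is a well for large $\beta$.
The constant $G$ does not depend on $J_I$, so $G<1+J_I$ for large $J_I$.
\end{proof}

Theorems~\ref{thm:same} and~\ref{thm:sheet} give the last column of Table~\ref{tab:wiring}.
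On a low-pass sheet, the compartmental targets alone decide whether stable patterns are possible.

\section{Impact of the excitatory profile}

On a ring the profile also matters.
We now focus on the PV network, where $\chi_0\ge-B$, and define
\begin{equation}
B_*(K)=\sup\{t\ge0:\ w_t\ge0\text{ everywhere}\}.
\end{equation}
We call $K$ a \emph{L\'evy profile} if it is the density of a L\'evy process at an independent exponential time.
Equivalently, $e^{-s\Psi}$ is a characteristic function for all $s>0$, where $\Psi=1/\hat K-1$.
The following fact belongs to Hunt's potential theory~\cite{hunt,berg}.

\begin{lemma}\label{lem:levy}
If $0\le t<B_*$, then $w_t>0$ everywhere.
Moreover, $B_*=\infty$ if and only if $K$ is a L\'evy profile.
\end{lemma}

\begin{proof}
If $w_{t'}\ge0$ and $t<t'$, then
$w_t=\sum_{n\ge0}(t'-t)^nw_{t'}^{*(n+1)}$.
The series converges because $\|w_{t'}\|_1=1/(1+t')$.
It is strictly positive because $w_{t'}>0$ near the origin.

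If $K$ is a L\'evy profile, then $\hat w_t=\int_0^\infty e^{-(1+t)s}e^{-s\Psi}ds$, so $w_t\ge0$.
Conversely, suppose all $w_t\ge0$ and put $q=1+t$.
Then $q(1-q\hat w_t)=q\Psi/(q+\Psi)$ is a compound Poisson exponent.
It tends to $\Psi$ as $q\to\infty$, and L\'evy's continuity theorem completes the proof.
\end{proof}

We call a profile on $\mathbb{R}$ \emph{regular} if $K'$ is absolutely continuous on $(0,\infty)$ with an integrable derivative.
This allows a cusp at the origin and secondary peaks at a distance.

\begin{theorem}\label{thm:ring}
Consider the PV network with a profile $K$ on $\mathbb{R}$.
\begin{enumerate}
\item[(a)] If $B<B_*(K)$, every pattern is unstable, for all drives and all $L$.
\item[(b)] Let $K$ be low-pass. For each value $B>B_*(K)$ there are weights with that value of $B$ for which, on every large enough ring, a nonempty open set of drives gives a robust pattern.
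\item[(c)] Let $K$ be low-pass or regular. A stable pattern exists for some parameters and some $L$ if and only if $K$ is not a L\'evy profile. In that case, robust patterns exist for an open set of parameters.
\end{enumerate}
\end{theorem}

Part (a) and the necessity in (c) follow from Lemmas~\ref{lem:unstable} and~\ref{lem:levy}.
The converse is proved in Appendix~\ref{app:converse}.
It shows that any negative value of an effective profile, however small or distant, can be turned into a stable pattern.

The obstruction for L\'evy profiles does not depend on our choice of local circuit.
Consider any finite system $\partial_t\mathbf{v}=\mathbf{F}(\mathbf{v},x)$ with $x=K*R(\mathbf{v})$, where $\mathbf{F}$ and $R$ are $C^1$.
Suppose that along a pattern, $\partial_{\mathbf v}\mathbf{F}$ has no eigenvalue in $[0,\infty)$.
Then $\mathbf{v}$ is locally a $C^1$ function of $x$, and Eq.~\ref{eq:eig} holds with
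\[
\chi_\lambda=(1+\lambda)\,\nabla R\cdot(\lambda-\partial_{\mathbf v}\mathbf{F})^{-1}\partial_x\mathbf{F}.
\]
This is real, bounded and continuous for $\lambda\ge0$.
The proof of Lemma~\ref{lem:unstable} applies, and the pattern is unstable.
Under this local condition, adding compartments or local cell types cannot help.

The exponential profile on a ring has $\Psi=k^2$ and is a L\'evy profile.
So are mixtures of exponentials, such as $(1+|r|)^{-p}$: here $\hat K$ is a Stieltjes function of $k^2$, whose reciprocal is a Bernstein function~\cite{schilling}.
In contrast, $B_*=0$ for the Gaussian and for the marginal of the planar exponential.
For $t>0$, the continuations $\hat w_t(is)$ in these two cases are $[t+e^{-s^2/2}]^{-1}$ on $\mathbb{R}$ and $[t+(1-s^2)^{3/2}]^{-1}$ on $(-1,1)$.
If $w_t$ were nonnegative, they would equal $\int w_te^{sr}dr$ there~\cite{lukacs} and would be convex, which they are not.

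\subsection{Exact bumps}

Amari's analysis of bumps uses a step nonlinearity~\cite{amari}.
A step in the burst probability multiplies the somatic rate, so a different calculation is needed.
Let $d=1$ and $H=b\beta w_b$.
For a width $a>0$, define $z_a$ and $\Gamma_a$ on $\mathbb{R}$ by
\begin{equation}\label{eq:resolvent}
\begin{aligned}
z_a+H*(\one_{[0,a]}z_a)&=1,\\
\Gamma_a+H*(\one_{[0,a]}\Gamma_a)&=H.
\end{aligned}
\end{equation}
Both equations are uniquely solvable because $\hat H>0$.
The function $z_a$ is the event rate, relative to background, when the dendrites are saturated on $[0,a]$ and silent elsewhere.
Let $\theta(a)=z_a(0)=z_a(a)$ and $A(a)=\Gamma_a(a)$.
We show in Appendix~\ref{app:bumps} that
\begin{equation}\label{eq:theta}
\theta(a)=\exp\Big(-\int_0^aA\Big).
\end{equation}
The function $A$ is the coefficient of the Krein system generated by $H$~\cite{krein,denisov}.

We call $a$ \emph{consistent} if $\theta(a)<1$, $0<z_a<\theta(a)$ on $(0,a)$, and $z_a>\theta(a)$ outside $[0,a]$.
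By a \emph{bump} we mean a pattern whose dendrites are saturated on an interval and silent outside a slightly larger one.
In our constructions the two edge layers can be made as thin as desired.

\begin{lemma}\label{lem:bump}
Let $a_1,\dots,a_n$ be distinct consistent widths with $A(a_m)<0$ and a common value $\theta(a_m)=\theta_0$.
For all large $L$ there are drives, with $E_I>0$, at which the PV network has $n$ disjoint wells.
The minimizers in the $m$th well are bumps of width close to $a_m$.
\end{lemma}

The proof is in Appendix~\ref{app:bumps}.
The condition $A(a)<0$ takes the place of Amari's requirement that the two edges of a bump inhibit each other.

\subsection{Gaussian profiles}

The proof of Theorem~\ref{thm:sheet} uses large $\beta$, and that of Theorem~\ref{thm:ring}(b) uses small $\beta$.
For a Gaussian profile, the exact solution lets us fix the weights in advance.

\begin{theorem}\label{thm:gauss}
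Consider the PV network with a Gaussian profile and weights satisfying
\begin{equation}\label{eq:range}
b\beta\le3/2,\qquad B<1+J_I .
\end{equation}
For every $n$ and all sufficiently large $L$, there is a nonempty open set of drives at which $n$ robust patterns of different widths coexist.
They are bumps on the ring and stripes on the sheet.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.
The main PV phase diagrams of Ref.~\cite{teasley} use $(J_E,J_I,\beta)=(3/4,3/4,4)$.
These weights give $b\beta=9/7$ and $B=45/28<7/4$, so they satisfy Eq.~\ref{eq:range}.

\section{Discussion}

We examined stationary patterns in a mean-field model of bursting pyramidal cells with local inhibition and positive-definite long-range excitation.
On a low-pass sheet, moving inhibition from the dendrite to the soma turns a network that has no stable pattern at any parameters into one that has them on an open set.
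On rings, the low-pass or regular profiles for which the PV network still has none are exactly the L\'evy profiles.
A dispersion relation shows neither distinction, since none of these networks has a Turing instability.

The mechanism rests on the product of event rate and burst probability.
When both inputs reach one compartment, they are subtracted before the nonlinearity, and $\Phi$ is monotone.
When they reach different compartments, $\Phi$ can rise through the burst threshold and fall on either side of it.
In the bumps of the PV network, the rising part creates edges.
The falling parts replace $K$ by an effective profile, which can make those edges repel.

These results have two consequences for interpreting models and data.
First, the exponential profile is often chosen for one-dimensional fields because it is tractable.
Here it rules out patterns that the Gaussian ring and the exponential sheet both support.
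Second, in a PV pattern the event rate decreases with $x$ while the burst probability increases.
A stored bump is therefore a peak in bursting and a dip in event rate.
This is a spatial counterpart of the opposing somatic and dendritic responses to PV stimulation found in Ref.~\cite{teasley}.

\subsection*{Limitations and future directions}

Our theorems concern Eq.~\ref{eq:model}.
We have not estimated lifetimes of patterns in finite spiking networks, nor treated inhibition with a nonzero range.
The negative results are statements of linear instability for equilibria, and do not exclude traveling or oscillating patterns.
Theorem~\ref{thm:same} does not cover unequal output weights with $E_I\le0$, where rectification in the interneurons can make $\Phi$ non-monotone.

The positive results give open parameter sets but not their size.
Theorem~\ref{thm:gauss} uses drives that are large compared with the rising range of $g$.
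We leave open the boundary case $B=B_*$ of Theorem~\ref{thm:ring} and the existence of stable localized spots on the sheet.

\appendix

\section{Stability of energy minimizers}\label{app:stability}

We prove Lemma~\ref{lem:well}.
The set $\mathcal{M}$ of minimizers of $\En$ on $\bar U$ is nonempty, compact and contained in $U$.
Its members solve Eq.~\ref{eq:scalar} and are nonconstant.

\subsection{Linear stability}

Let $x\in\mathcal{M}$.
For real $\xi\in\Hs$ and small $s$, we have $\En(x+s\xi)+\En(x-s\xi)-2\En(x)\ge0$.
The mean of the one-sided derivatives of $\Phi$ is $\chi_0$.
Dividing by $s^2$ and using dominated convergence gives
$\|\xi\|_\Hs^2\ge\int\chi_0|\xi|^2$, which extends to complex $\xi$.

Since $v_I>0$, we have $\chi_\lambda=\chi_0+\tau\lambda\,bR_I/(1+\tau\lambda)$, with $0\le bR_I\le G$.
Suppose Eq.~\ref{eq:eig} holds with $\re\lambda>0$.
Pairing it with $\xi$ in $\Hs$ and dividing by $\lambda$ gives
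\begin{multline*}
\|\xi\|_\Hs^2-\frac{\tau}{1+\tau\lambda}\int bR_I|\xi|^2\\
=-\frac1\lambda\Big(\|\xi\|_\Hs^2-\int\chi_0|\xi|^2\Big).
\end{multline*}
The real part of the left side is at least $(1-\tau G)\|\xi\|_\Hs^2>0$.
That of the right side is at most zero, a contradiction.

\subsection{Nonlinear stability}

We add a kinetic term to the energy, as in the Lyapunov functions of Ref.~\cite{seung}.
Equation~\ref{eq:model} is locally Lipschitz with linear growth, so its solutions are global.
Start within uniform distance $\delta$ of the equilibrium given by a member of $\mathcal{M}$.
If $\delta<\tau E_I$, then $v_I$ is initially positive.
It stays positive because $\partial_tv_I\ge E_I$ wherever $v_I=0$.

Define $x(t)$ and $y(t)$ by
\[
(\partial_t+1)x=J_EK*R,\qquad(\partial_t+1)y=J_Iv_I,
\]
starting from their equilibrium values.
Then $x$ is a $C^1$ curve in $\Hs$.
The voltages $v^{c_E}$, $v^{c_I}$ and $v_I$ differ from $E^{c_E}+x$, $E^{c_I}-y$ and $E_I+x-y$ by at most $\delta e^{-t}$.
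Put $q=(E_I+x-y/\kappa)/\tau$ and $h=J_ER-\Phi(x)$.
Then $q(0)=0$ and, while $x\in\bar U$,
\begin{equation}\label{eq:xq}
\begin{aligned}
\dot x&=-x+K*\Phi(x)+K*h,\\
\tau\dot q&=\dot x-q+O(\delta e^{-t}),\\
|h|&\le\tau G|q|+O(\delta e^{-t}).
\end{aligned}
\end{equation}
Let $V=\En(x)+\tau\|q\|_2^2/2$, $X=\|\dot x\|_2$ and $Q=\|q\|_2$.
Since $d\En/dt=-\|\dot x\|_\Hs^2+\langle h,\dot x\rangle$,
\[
\dot V\le-X^2-Q^2+(1+\tau G)XQ+C\delta e^{-t}(X+Q).
\]
The quadratic part is negative definite because $\tau G<1$.
Hence $\dot V\le C'\delta^2e^{-2t}$ and $V\le\min_{\bar U}\En+C'\delta^2$, with $C'$ uniform over $\mathcal{M}$.

For small $\delta$, then, $x$ never reaches $\partial U$, and $\|q\|_2=O(\delta)$.
By compactness of the sublevel sets, $\sup_t\operatorname{dist}(x(t),\mathcal{M})\to0$ as $\delta\to0$.
Using $\|K*h\|_\infty\le\|K\|_2\|h\|_2$, the first line of Eq.~\ref{eq:xq} gives $\sup_t\|\dot x\|_\infty\to0$.
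The second gives $\sup_t\|q\|_\infty\to0$.
All three voltages therefore stay uniformly close to the set of equilibria given by $\mathcal{M}$.
\qed

\section{Bumps with a steep dendritic response}\label{app:bumps}

\subsection{The Krein system}

We derive the standard identities~\cite{krein,denisov} that we need.
For $\zeta\in\mathbb{C}$, let $p_a$ solve $p_a+H*(\one_{[0,a]}p_a)=e^{-\zeta r}$.
Symmetry of the integral operator gives
\[
p_a(0)=\Pi_a(\zeta)\equiv1-\int_0^a\Gamma_a(r)e^{-\zeta r}dr .
\]
Reflection about $a/2$ gives $p_a(a)=e^{-\zeta a}\Pi_a(-\zeta)$.
Differentiating the equation in $a$ gives $\partial_ap_a(r)=-p_a(a)\Gamma_a(a-r)$.
At $r=0$, this is
\begin{equation}\label{eq:krein}
\partial_a\Pi_a(\zeta)=-A(a)e^{-\zeta a}\,\Pi_a(-\zeta).
\end{equation}
Setting $\zeta=0$ gives Eq.~\ref{eq:theta}, and also
\begin{equation}\label{eq:mass}
\frac{d}{da}\int_0^az_a=\theta(a)^2 .
\end{equation}
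Differentiating Eq.~\ref{eq:resolvent} in $r$ gives
\begin{equation}\label{eq:slope}
z_a'(r)=-\theta(a)\,[\Gamma_a(r)-\Gamma_a(a-r)].
\end{equation}
Finally, $\Gamma_a=H*\mu$ for the measure $\mu=\delta_0-\one_{[0,a]}\Gamma_a$.
Positive definiteness gives $0\le\langle\mu,H*\mu\rangle=\Gamma_a(0)-\int_0^a\Gamma_a^2$.
So if $A(a)<0$, then $z_a$ has nonzero slope at both edges.

\subsection{Proof of Lemma~\ref{lem:bump}}

Equations~\ref{eq:theta}, \ref{eq:mass} and~\ref{eq:slope} also hold for the periodized kernel when $a<L$.
We mark the resulting quantities by a subscript $L$.
The difference between the periodized and original $K$ is bounded, and tends to zero uniformly on $|r|\le3L/4$.
By $w_b=K-bK*w_b$, the same holds for $H$ on $|r|\le2L/3$.
Thus $A_L\to A$ and $\theta_L\to\theta$ locally uniformly.

Fix $m$.
For large $L$ there is a width $a_*$, tending to $a_m$, with $\theta_L(a_*)=\theta_0$ and $A_L(a_*)<0$.
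By Eqs.~\ref{eq:resolvent} and~\ref{eq:slope}, the corresponding ring solution $z_*$ is $C^1$-close to $z_{a_m}$ over a period.
Since $a_m$ is consistent and $z_{a_m}\to1>\theta_0$ at infinity, $z_*$ is positive and meets the level $\theta_0$ only at $0$ and $a_*$.
It has nonzero slope at those points and lies below $\theta_0$ between them.

For $\Lambda>0$, choose $E_I=1$ and
\[
E^S=\kappa[1+\Lambda(1+b)],\qquad E^D=-\Lambda(1+b-\theta_0).
\]
Write $x=\Lambda(1+b-z)$, so that $v^S=\kappa\Lambda z$ and $v^D=\Lambda(\theta_0-z)$.
Let $\|u\|_b^2=\|u\|_\Hs^2+b\|u\|_2^2$.
On positive functions $z$, and up to an additive constant, $\En/\Lambda^2$ differs by $O(1/\Lambda)$ from
\[
\En_\infty(z)=\tfrac12\|z-1\|_b^2+\frac{b\beta}2\int\min(z^2-\theta_0^2,0).
\]
We show that $z_*$ is a strict local minimizer of $\En_\infty$, up to translation.

For a measurable set $Y\subset\Omega$, put
\[
Q_Y(z)=\tfrac12\|z-1\|_b^2+\frac{b\beta}2\int_Y(z^2-\theta_0^2).
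\]
Then $\En_\infty(z)=\min_YQ_Y(z)$, attained at $Y=\{z<\theta_0\}$ for positive $z$.
The strictly convex functional $Q_Y$ has a unique minimizer $z_Y$, which solves $z_Y+H*(\one_Yz_Y)=1$.
Its minimum is $(b\beta/2)(\int_Yz_Y-\theta_0^2|Y|)$.
Call this $F(a)$ when $Y$ is an interval of length $a$.
By Eq.~\ref{eq:mass},
\[
F'(a)=\tfrac12b\beta\,[\theta_L(a)^2-\theta_0^2].
\]
So $F'(a_*)=0$ and $F''(a_*)=-b\beta\theta_0^2A_L(a_*)>0$.

Let $z$ be uniformly close to $z_*$, and let $Y=\{z<\theta_0\}$.
Then $Y$ differs from $Y_*=[0,a_*]$ by a set of small measure.
The difference $D=z_Y-z_*$ solves
\[
D+H*(\one_YD)=-H*[(\one_Y-\one_{Y_*})z_*].
\]
Pairing with $\one_YD$ and using $\hat H>0$ shows that $\|\one_YD\|_2$ is small.
Since $H$ is Lipschitz, the equation then shows that $D$ is small in $C^1$.
Hence $z_Y$ is positive, and $I=\{z_Y<\theta_0\}$ is a single interval of length close to $a_*$.
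It follows that
\begin{multline*}
\En_\infty(z)=Q_Y(z)\ge Q_Y(z_Y)\ge Q_I(z_Y)\\
\ge F(|I|)\ge F(a_*)=\En_\infty(z_*).
\end{multline*}
Equality forces $z=z_Y=z_I$ and $|I|=a_*$, so that $z$ is a translate of $z_*$.

By compactness, the set of functions within a small uniform distance of these translates is a well for $\En_\infty$.
It is then a well for $\En$ when $\Lambda$ is large.
Taking the distance small and then $\Lambda$ large makes the $n$ wells disjoint.
It also makes $g(v^D)$ equal one inside the interval and zero outside it, apart from arbitrarily thin edge layers.
\qed

\section{Patterns for non-L\'evy profiles}\label{app:converse}

We prove Theorem~\ref{thm:ring}(b) and the sufficiency in (c).
It is enough to find $a>0$ such that $u=w_B*\one_{[0,a]}$ satisfies
\begin{equation}\label{eq:amari}
\begin{gathered}
w_B(a)<0,\qquad u>u(0)>0\ \text{on }(0,a),\\
u<u(0)\ \text{outside }[0,a].
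\end{gathered}
\end{equation}
Indeed, let $\beta\to0$ with $b=B/(1+\beta)$.
By Eqs.~\ref{eq:resolvent} and~\ref{eq:slope}, $\Gamma_a/(b\beta)\to w_B$ uniformly, and $(1-z_a)/(b\beta)\to u$ uniformly together with its derivative.
Also $u'(0)=w_B(0)-w_B(a)>0$, and $u\to0$ at infinity.
So for small $\beta$, the width $a$ is consistent and $A(a)<0$.
Choose $J_I>B$ and $J_E=b/\kappa$, and apply Lemmas~\ref{lem:bump} and~\ref{lem:well}.

\subsection{Low-pass profiles}

Suppose $h$ is even and $\hat h$ is positive, integrable and decreasing in $|k|$.
Integration by parts gives
\begin{equation}\label{eq:si}
\int_0^rh=\frac1\pi\int_0^\infty\Si(kr)\,[-d\hat h(k)],
\end{equation}
where $\Si(t)=\int_0^t(\sin s)/s\,ds$.
The sine integral increases on $[0,\pi]$ to its maximum $\Si(\pi)=1.851\ldots$, and thereafter stays at or above $\Si(2\pi)=1.418\ldots$.
Also $\Si(1)=0.946\ldots$.

It is known to be strictly subadditive~\cite{koumandos}, which can be seen as follows.
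Let $0<s\le t$.
If $s\ge1$, then $\Si(s)+\Si(t)\ge2\Si(1)>\Si(s+t)$.
If $s<1$, then $(\sin r)/r>\sin(r+t)/(r+t)$ for $0<r<s$, and we integrate over $r$.

Now let $K$ be low-pass and $B>B_*$.
Then $w_B(a)<0$ for some $a>0$.
Since $\hat w_B$ is decreasing, Eq.~\ref{eq:si} shows that the odd function $W(r)=\int_0^rw_B$ is positive and strictly subadditive on $(0,\infty)$.
We have $u(r)=W(r)+W(a-r)$.
This exceeds $u(0)=W(a)$ on $(0,a)$.
At distance $t>0$ outside the interval, $u=W(a+t)-W(t)<W(a)$.
Thus Eq.~\ref{eq:amari} holds, which proves (b).
With Lemma~\ref{lem:levy}, it also proves (c) for low-pass profiles.

\subsection{Regular profiles}

Let $K$ be regular with $B_*<\infty$.
As a distribution, $K''=-2c\,\delta_0+h$, with $h\in L^1$ and $c=-K'(0^+)\ge0$.
If $c=0$, then $K\in C^1$ and Theorem~\ref{thm:sheet} applies.

Suppose $c>0$.
The function $(1+k^2)\hat K=2c+\hat K-\hat h$ is positive and tends to $2c$.
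By Wiener's lemma, $1/\hat K=(1+k^2)(1+\hat h_1)/(2c)$ for some $h_1\in L^1$.
Put $\gamma^2=1+2cB$ and $e_\gamma(r)=\gamma e^{-\gamma|r|}/2$.
Then
\[
\frac{\gamma^2}{2c}\,\hat w_B=\frac{\hat e_\gamma}{1+[1-(1-\gamma^{-2})\hat e_\gamma]\,\hat h_1}.
\]
As $B\to\infty$, $e_\gamma$ is an approximate identity, so $\|h_1-(1-\gamma^{-2})e_\gamma*h_1\|_1\to0$.
A Neumann series gives $\gamma^2w_B/(2c)=e_\gamma+e_\gamma*\varepsilon_B$ with $\|\varepsilon_B\|_1\to0$.
Measure lengths in units of $1/\gamma$.
Up to a positive factor, $w_B$ then tends to $e_1$ both uniformly and in $L^1$.

For every $B>B_*$ there is an $a>0$ with $w_B(a)<0$.
For large $B$, uniform convergence forces $a\ge1$ in the new units.
Let $u_1=e_1*\one_{[0,a]}$, and let $t$ be the distance from $r$ to the nearer edge.
Then $u_1(0)=(1-e^{-a})/2$ and
\[
u_1(r)-u_1(0)=
\begin{cases}
\tfrac12(1-e^{-t})(1-e^{t-a})&\text{inside},\\
-\tfrac12(1-e^{-t})(1-e^{-a})&\text{outside}.
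\end{cases}
\]
Both expressions have modulus at least $\min(t,1)/10$.
The difference $u-u_1$ and its derivative tend to zero uniformly in $r$ and $a$.
So $u(r)-u(0)$ differs from these expressions by $o(1)\min(t,1)$.
Equation~\ref{eq:amari} follows for large $B$.
\qed

\section{Gaussian profiles}\label{app:gauss}

We prove Theorem~\ref{thm:gauss}.
After rescaling space, $\hat K=e^{-k^2/2}$.
By Lemmas~\ref{lem:well}, \ref{lem:stripe} and~\ref{lem:bump}, it suffices to find $n$ consistent widths with $A<0$ and a common value of $\theta$.

\subsection{Wide bumps}

Define $\ell$ by
\[
\hat\ell=\ln(1+\hat H)=\ln\frac{1+B\hat K}{1+b\hat K}.
\]
Both $\hat H$ and $\hat\ell$ are analytic and rapidly decaying in a strip around the real axis.
We can therefore choose $\epsilon>0$ with $|H|+|\ell|\le Ce^{-2\epsilon|r|}$ and $\int|H|(e^{\epsilon|r|}-1)\le1/2$.

The operator in Eq.~\ref{eq:resolvent} is at least the identity on $L^2[0,a]$.
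Conjugating it by $e^{\epsilon r}$ changes it by at most $1/2$ in norm.
So $e^{\epsilon r}\Gamma_a$ is bounded in $L^2[0,a]$, uniformly in $a\le\infty$.
Substituting this into Eq.~\ref{eq:resolvent} gives $|\Gamma_a(r)|\le Ce^{-\epsilon|r|}$ on $\mathbb{R}$.
The difference $\Gamma_a-\Gamma_\infty$ solves the same equation with source $H*(\one_{(a,\infty)}\Gamma_\infty)$.
Hence
\begin{equation}\label{eq:close}
\|\Gamma_a-\Gamma_\infty\|_\infty+\|\one_{[0,a]}\Gamma_a-\one_{[0,\infty)}\Gamma_\infty\|_2\le Ce^{-\epsilon a}.
\end{equation}
Let $Z(r)=1-\int_0^r\Gamma_\infty$.
By Eq.~\ref{eq:slope} and these bounds, as $a\to\infty$,
\begin{equation}\label{eq:front}
|z_a(r)/\theta(a)-Z(r)|\le o(1)\min(|r|,1)
\end{equation}
uniformly for $r\le a/2$.

\subsection{Consistency}

We compute $Z$ by Wiener--Hopf factorization.
Let $\ell_\pm$ be the restrictions of $\ell$ to the two half-lines, and let $\exp_*$ be the convolution exponential.
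Then $(\delta_0+H)*\exp_*(-\ell_+)=\exp_*(\ell_-)$.
By uniqueness, $\Gamma_\infty=\exp_*(\ell_-)-\exp_*(-\ell_+)$.
Let $N(r)=\int_0^r\ell_+$.
For $r>0$ we obtain
\begin{equation}\label{eq:series}
Z(\pm r)=1\mp N(r)+\sum_{p\ge2}\frac{(\mp1)^p}{p!}\,\ell_+^{*(p-1)}*N(r).
\end{equation}

We have $0<\hat\ell\le b\beta\hat K$ and $|\hat\ell'|\le b\beta|\hat K'|$.
The Carlson--Beurling inequality $\|\ell\|_1^2\le\|\hat\ell\|_2\|\hat\ell'\|_2$ then gives
\[
\|\ell_+\|_1\le\tfrac12(\pi/2)^{1/4}\,b\beta<0.84 .
\]
Since $(e^{0.84}-1)/0.84<1.57$, the sum in Eq.~\ref{eq:series} has modulus at most $0.57\sup_{[0,r]}|N|$.

The function $\hat\ell$ is decreasing in $|k|$, and $\Si(\pi)/\Si(2\pi)<4/3$.
So Eq.~\ref{eq:si} gives, for $r>0$,
\[
\sup_{[0,r]}N\le\tfrac43N(r),\qquad
0<N\le\frac{\Si(\pi)}\pi\ln\frac52<0.55 .
\]
Therefore
\[
0.1<Z(r)\le1-0.24N(r),\qquad Z(-r)\ge1+0.24N(r).
\]
Also $N(r)\ge c\min(r,1)$ for some $c>0$, because $N'(0^+)$ and $N(\infty)$ are positive.
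By Eq.~\ref{eq:front} and symmetry about $a/2$, every large $a$ is consistent.
The condition $\theta(a)<1$ follows on letting $r\to-\infty$ in Eq.~\ref{eq:front}.

\subsection{Oscillation of the edge value}

We now read off the decay of $A$ from the poles of the factorization, in the spirit of Nevai and Totik~\cite{nevai}.
For $\re\zeta>-\epsilon$, the functions $\Pi_a$ converge locally boundedly to
\[
\Pi(\zeta)=\exp\Big(-\int_0^\infty\ell(r)e^{-\zeta r}dr\Big).
\]
Both $\Pi$ and $1/\Pi$ are bounded for $\re\zeta\ge0$.
On the imaginary axis,
\[
\Pi(\zeta)\Pi(-\zeta)=\Theta(\zeta)\equiv\frac{1+be^{\zeta^2/2}}{1+Be^{\zeta^2/2}} .
\]
Since $B>b$, the function $\Theta$ has simple poles exactly where $\zeta^2=-2\ln B+2\pi i(2p+1)$, $p\in\mathbb{Z}$.
In the right half-plane, those of least real part form a nonreal pair $\zeta_0,\bar\zeta_0$, with $\zeta_0^2=-2\ln B+2\pi i$.
Put $\sigma_0=\re\zeta_0$.

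Let $\sigma=\sup\{t:e^{ta}A(a)\in L^2(0,\infty)\}$, so that $\sigma\ge\epsilon$.
Let $\tilde A(\zeta)=\int_0^\infty A(a)e^{\zeta a}da$.
Integrating Eq.~\ref{eq:krein} at $-\zeta$ gives
\begin{equation}\label{eq:laplace}
\Pi\tilde A=1-\frac\Theta\Pi-\int_0^\infty A(a)e^{\zeta a}(\Pi_a-\Pi)\,da .
\end{equation}
This holds on the imaginary axis, and by continuation for $0<\re\zeta<\sigma$.
In particular $\Theta$ has no pole there, so $\sigma\le\sigma_0$.

By Eq.~\ref{eq:close}, the last integral is analytic in the wider strip $0<\re\zeta<\sigma+\epsilon$.
By the Plancherel and Minkowski inequalities, its $L^2$ norms on vertical lines are bounded on closed substrips.
The same holds for $\Pi-1$, while $\Theta-1$ decays rapidly along vertical lines.
So Eq.~\ref{eq:laplace} continues $\tilde A$ meromorphically to the wider strip, with the same poles as $\Theta$.

We use the Paley--Wiener theorem for strips.
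It states that an analytic function with bounded $L^2$ norms on vertical lines is the transform of a single function $h$, with $e^{ta}h\in L^2$ for every $t$ in the strip.
If $\sigma<\sigma_0$, this gives $e^{ta}A\in L^2$ for some $t>\sigma$, a contradiction.
Hence $\sigma=\sigma_0$.
Subtracting the principal parts at $\zeta_0$ and $\bar\zeta_0$ and applying the theorem again gives
\[
A(a)=\re(C_0e^{-\zeta_0a})+h(a),\qquad C_0\ne0,
\]
with $e^{ta}h\in L^2$ for some $t>\sigma_0$.
By Eq.~\ref{eq:theta},
\begin{equation}
\ln\frac{\theta(a)}{\theta(\infty)}=\re\Big(\frac{C_0}{\zeta_0}e^{-\zeta_0a}\Big)+O(e^{-ta}),
\end{equation}
where $\theta(\infty)=\Pi(0)=\sqrt{(1+b)/(1+B)}$.

Since $\zeta_0$ is not real, the right side changes sign infinitely often.
There are thus $n$ disjoint intervals of consistent widths on which $\theta$ starts below $\theta(\infty)$ and ends above it.
By Sard's theorem, the $C^1$ function $\theta$ has a regular value $\theta_0$ so close to $\theta(\infty)$ that the same is true of $\theta_0$.
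At the first crossing of $\theta_0$ in each interval, $\theta'>0$ and hence $A<0$.
These are the required widths.
\qed

\end{document}
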